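\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\operatorname{D}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}_\beta}

\title{The Exact Averaging Threshold of Plug-and-Play ADMM with Cocoercive Conservative Denoisers for Poisson Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\gamma$-cocoercive conservative (CoCo) denoiser $\D$ with $\gamma\in(0,1)$ may be expansive, so plug-and-play ADMM uses its average $t\D+(1-t)\I$. For non-smooth fidelities such as the Poisson likelihood, the available guarantees all need $t<1/2$. We show that the exact threshold is
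\[
t_\star(\gamma)=\min\Big\{\frac{\gamma}{1-\gamma},\ \frac{1-2\gamma+\sqrt{1+4\gamma-4\gamma^2}}{4(1-\gamma)}\Big\},
\]
which equals $1/\sqrt2$ at $\gamma=1/2$ and tends to $1$ as $\gamma\to1$. For every $t\in(t_\star,1)$, we construct a Poisson denoising problem with at most two pixels, an exact posterior-mean denoiser and a unique stationary point, on which the method fails to converge from almost every initialization. For every $t\in(0,t_\star)$ and every convex fidelity, we prove convergence under the usual coercivity and Kurdyka--\L ojasiewicz assumptions. Equivalently, for an $r$-weakly convex term with curvature at most $L$ plus a convex term, the critical ADMM penalty is $\max\{2r,\sqrt{rL}\}$, where the previous sufficient bound was $\max\{2r,L\}$. The threshold value itself is not treated.
\end{abstract}

\section{Introduction}

In photon-limited imaging, one observes $f\sim\mathrm{Poisson}(pKu)/p$, where $u\in V=\R^n$ is the image, $K$ is a linear operator and $p$ is the peak value. A standard estimate of $u$ solves
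\begin{equation}\label{model}
\min_{u\in V}\ \Phi(u):=F(u)+G(u),\qquad G(u)=\lambda\langle\mathbf 1,Ku-f\log Ku\rangle,
\end{equation}
with a prior $F$ and a weight $\lambda>0$. The fidelity $G$ is closed, convex and proper (CCP), but in general it is neither smooth nor strongly convex. The alternating direction method of multipliers (ADMM) with penalty $\beta>0$ reads
\begin{equation}\label{admm}
\begin{array}{ll}
u^{k+1}&=\Prox_{G/\beta}(v^k-b^k),\\
v^{k+1}&=\Prox_{F/\beta}(u^{k+1}+b^k),\\
b^{k+1}&=b^k+u^{k+1}-v^{k+1}.
\end{array}
\end{equation}

\textbf{Plug-and-play methods.} Plug-and-play (PnP) ADMM \cite{venkat} performs the second step with a Gaussian denoiser $\D_\sigma$, where $\beta=\sigma^{-2}$. Wei et al.\ \cite{wei} train $\D_\sigma$ to be $\gamma$-cocoercive and conservative, and plug in $\D_\sigma^t=t\D_\sigma+(1-t)\I$. This operator equals $\Prox_{F/\beta}$ for a weakly convex $F$, and the resulting method is called CoCo-ADMM. Under coercivity and the Kurdyka--\L ojasiewicz (KL) property, they prove convergence for $t<\min\{t_0,\gamma/(1-\gamma)\}$. Here $t_0$ is the positive root of $(2-2\gamma)t^3+\gamma t^2+2\gamma t-\gamma$.

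\textbf{Non-convex ADMM.} Suppose that $F$ is $r$-weakly convex with curvature at most $L$. The analyses of Hong et al.\ \cite{hong} and of Li and Pong \cite{lipong} need a penalty at least of order $L$. The best bound that we know of is due to Themelis and Patrinos \cite{tp}, who prove descent when $\beta>\max\{2r,L\}$. They also show that this is tight if $G$ may be non-convex. For CoCo denoisers, their condition is $t<\min\{1/2,\gamma/(1-\gamma)\}$, which already contains the range of \cite{wei}. Hurault et al.\ \cite{hurault22,hurault24} brought this analysis to PnP methods with $\gamma=1/2$.

\textbf{Conditions of product type.} A step size given by the inverse geometric mean of two curvatures appears in the work of Bayram and Selesnick \cite{bayram}. There, the smooth term is strongly convex and the total objective is convex. Conditions on a product of curvatures also hold for relaxed proximal gradient descent \cite{hurault24} and for the Chambolle--Pock method \cite{tapia}. Both need a smooth fidelity. For Poisson problems, the recent splitting method of Benfenati \cite{benfenati} relies on a firmly non-expansive denoiser.

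\textbf{Motivations.} At $\gamma=1$ the prior is convex, and every $t\le1$ is admissible. Yet for each $\gamma<1$, the above guarantees give the identity more weight than the denoiser. The obstacle at $t=1/2$, that is, at $\beta=L$, is known to be real only for non-convex fidelities, whereas the Poisson fidelity is convex. How large can $t$ be for a convex fidelity, and is the limit reached by a Poisson problem?

\textbf{Contributions.} We answer both questions with the threshold
\begin{equation}\label{tstar}
t_\star(\gamma)=
\begin{cases}
\dfrac{\gamma}{1-\gamma},&0<\gamma\le\frac25,\\[2ex]
\dfrac{1-2\gamma+\sqrt{1+4\gamma-4\gamma^2}}{4(1-\gamma)},&\frac25\le\gamma<1.
\end{cases}
\end{equation}
Table \ref{table} compares it with the earlier bounds. There are three contributions:

\noindent$\bullet$ For every $t\in(t_\star,1)$, we construct a Poisson denoising problem that satisfies all the other assumptions of \cite{wei}, and on which CoCo-ADMM does not converge (Theorem \ref{thm example}).

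\noindent$\bullet$ For every $t\in(0,t_\star)$, we prove convergence under the coercivity and KL assumptions of \cite{wei} (Corollary \ref{cor coco}). Hence no such example exists below $t_\star$.

\noindent$\bullet$ The convergence result holds for general ADMM with a convex $G$, whenever $\beta>\max\{2r,\sqrt{rL}\}$ (Theorem \ref{thm main}). The proof replaces one-step descent by an estimate that compares iterates up to four steps apart.

\begin{table}[htbp]
\centering
\caption{Supremum of the values of $t$ for which convergence is guaranteed.}\label{table}
\begin{tabular}{lccccc}
\toprule
&$\gamma=0.25$&$\gamma=0.4$&$\gamma=0.5$&$\gamma=0.75$&$\gamma\to1$\\
\midrule
Wei et al.\ \cite{wei}&$1/3$&0.363&0.376&0.399&0.414\\
Themelis and Patrinos \cite{tp}&$1/3$&0.5&0.5&0.5&0.5\\
Exact threshold $t_\star$&$1/3$&$2/3$&$1/\sqrt2$&0.823&1\\
\bottomrule
\end{tabular}
\end{table}

\section{CoCo denoisers}

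This section recalls the implicit prior of a CoCo denoiser, and then writes ADMM in terms of two gradient fields. We say that a $\mathcal C^1$ function $h$ has \emph{curvature in} $[m,M]$ if $h-\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-h$ are convex. Its gradient is then $\max\{|m|,|M|\}$-Lipschitz. If $m>0$, its convex conjugate $h^*$ has curvature in $[1/M,1/m]$ \cite{bc}.

\subsection{The implicit prior}

Let $\gamma,t\in(0,1)$. A denoiser $\D_\sigma\in\mathcal C^1(V;V)$ is \emph{$\gamma$-CoCo} if it is a gradient field and
\[
\langle x-y,\D_\sigma(x)-\D_\sigma(y)\rangle\ge\gamma\|\D_\sigma(x)-\D_\sigma(y)\|^2,\qquad\forall x,y\in V.
\]
Equivalently, its Jacobian is symmetric with spectrum in $[0,1/\gamma]$. Thus $\D^t_\sigma=\nabla h$, where $h$ has curvature in $[1-t,1-t+t/\gamma]$. As in \cite{wei}, set $F=\beta(h^*-\frac12\|\cdot\|^2)$. Then $\D_\sigma^t=\Prox_{F/\beta}$, and $F$ has curvature in $[-r,L]$ with
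\begin{equation}\label{rL}
r=\beta\,\frac{t(1-\gamma)}{\gamma+t(1-\gamma)},\qquad L=\beta\,\frac t{1-t}.
\end{equation}
Both quantities are strictly increasing in $t$, and
\[
2r<\beta\iff t<\frac\gamma{1-\gamma},\qquad
rL<\beta^2\iff2(1-\gamma)t^2-(1-2\gamma)t-\gamma<0.
\]
The two boundaries meet at $(\gamma,t)=(2/5,2/3)$. Solving the quadratic gives
\begin{equation}\label{dictionary}
t<t_\star(\gamma)\iff\beta>\max\{2r,\sqrt{rL}\},
\end{equation}
and the same equivalence holds with both inequalities reversed.

\subsection{Reflections as gradient fields}

Now let $F$ be any function with curvature in $[-r,L]$, where $r,L>0$. Let $G$ be any CCP function, and let $\beta>r$. Define
\[
\varphi=2\big(F/\beta+\tfrac12\|\cdot\|^2\big)^*-\tfrac12\|\cdot\|^2,\qquad
\chi=2\big(G/\beta+\tfrac12\|\cdot\|^2\big)^*-\tfrac12\|\cdot\|^2.
\]
Then $\nabla\varphi=2\Prox_{F/\beta}-\I$ and $\nabla\chi=2\Prox_{G/\beta}-\I$. The function $\chi$ has curvature in $[-1,1]$, and $\varphi$ has curvature in $[-a,A]$, where
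\begin{equation}\label{aA}
a=\frac{L-\beta}{L+\beta},\qquad A=\frac{\beta+r}{\beta-r},\qquad 1-aA=\frac{2(\beta^2-rL)}{(L+\beta)(\beta-r)}.
\end{equation}
In particular, $\beta>\max\{2r,\sqrt{rL}\}$ if and only if $A<3$ and $aA<1$.

For $k\ge1$, put $x_k=u^k+b^{k-1}$, $y_k=\nabla\varphi(x_k)$ and $z_k=\nabla\chi(y_k)$. By \eqref{admm},
\begin{equation}\label{recover}
v^k=\Prox_{F/\beta}(x_k),\qquad b^k=x_k-v^k=\beta^{-1}\nabla F(v^k),\qquad u^{k+1}=\Prox_{G/\beta}(y_k).
\end{equation}
This gives the well-known Douglas--Rachford form of ADMM:
\begin{equation}\label{drs}
x_{k+1}=T(x_k),\qquad T=\tfrac12(\I+\nabla\chi\circ\nabla\varphi),\qquad d_k:=x_{k+1}-x_k=u^{k+1}-v^k.
\end{equation}

The augmented Lagrangian is $\Lag(u,v,b)=F(v)+G(u)+\beta\langle b,u-v\rangle+\frac\beta2\|u-v\|^2$. We have
\[
\varphi(x_k)=\tfrac12\|x_k\|^2-\|b^k\|^2-\tfrac2\beta F(v^k),\qquad
\chi(y_k)=\tfrac12\|y_k\|^2-\|d_k+b^k\|^2-\tfrac2\beta G(u^{k+1}).
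\]
Since $x_k-y_k=2b^k$, it follows that
\begin{equation}\label{energy}
E_k:=\langle x_k,y_k\rangle-\varphi(x_k)-\chi(y_k)=\tfrac2\beta\Lag(u^{k+1},v^k,b^k).
\end{equation}
Up to a factor, this is the Douglas--Rachford envelope \cite{psb,tp}. It is a continuous function of $x_k$. The upper curvature bound on $F$ gives
\begin{equation}\label{lower}
\tfrac\beta2E_k\ge\Phi(u^{k+1})-\tfrac{L-\beta}2\|d_k\|^2.
\end{equation}

\section{Convergence below the threshold}

When $\beta<L$, two steps of the usual proof are lost: $E_k$ need not decrease, and \eqref{lower} no longer bounds it from below. The following lemma replaces the first step.

Assume that $\beta>\max\{2r,\sqrt{rL}\}$. Choose $B\in(A,3]$ with $aB<1$, and set
\begin{equation}\label{constants}
\kappa=B-1/B>0,\qquad\epsilon=\min\{1/B-a,\ B-A\}>0.
\end{equation}

\begin{lemma}[Proof in Appendix \ref{app lemma}]\label{lem key}
There is an absolute constant $C_0>0$ such that every orbit of \eqref{drs} satisfies, for all $i\ge1$ and $j\ge i+4$,
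\begin{equation}\label{key}
\kappa(E_j-E_i)+\epsilon\sum_{k=i}^{j-1}\|d_k\|^2\le C_0\big(\|d_i\|^2+\|d_{j-4}\|^2\big).
\end{equation}
\end{lemma}

Thus $E$ decreases over any stretch of iterations, up to errors at the two ends. The proof combines interpolation inequalities \cite{thg} between non-consecutive iterates, and checks the combination in the Fourier domain. This is the multiplier method of Zames and Falb \cite{zf}, which Lessard et al.\ \cite{lrp} applied to optimization. The new ingredient is one explicit choice of multipliers that works on the whole region, including its corner $(a,A)=(1/3,3)$ in the limit.

For the missing lower bound, we restrict $G$ to a large ball. This preserves convexity and any given finite part of the orbit, and it makes the orbit bounded. We arrive at the following theorem.

\begin{theorem}[Proof in Appendix \ref{app main}]\label{thm main}
Let $F$ have curvature in $[-r,L]$ with $r,L>0$, let $G$ be CCP, and let $\Phi=F+G$ be bounded below. Suppose that
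\[
\beta>\max\{2r,\sqrt{rL}\}.
\]
Then, for every $(v^0,b^0)$, the iterates \eqref{admm} satisfy the following.

\noindent$\bullet$ Every cluster point $u^*$ of $(u^k)$ is stationary, that is, $0\in\nabla F(u^*)+\partial G(u^*)$. Moreover,
\begin{equation}\label{sum}
\epsilon\sum_{k\ge1}\|d_k\|^2\le\kappa\big(E_1-\tfrac2\beta\inf\Phi\big)+C_0\|d_1\|^2.
\end{equation}

\noindent$\bullet$ If $\Phi$ is coercive, then $(u^k,v^k,b^k)$ is bounded.

\noindent$\bullet$ If $\Phi$ is coercive and $\Lag$ is KL, then $(u^k,v^k,b^k)$ converges with finite length to a point $(u^*,u^*,b^*)$, where $u^*$ is stationary.
\end{theorem}

By \eqref{dictionary}, this applies to CoCo denoisers.

\begin{corollary}\label{cor coco}
Let $\D_\sigma$ be $\gamma$-CoCo with $\gamma\in(0,1)$, and let $0<t<t_\star(\gamma)$. Assume that the implicit prior $F$ is coercive, that $G$ is CCP and bounded below, and that $\Lag$ is KL. Then CoCo-ADMM converges from every initialization, and $\lim u^k=\lim v^k$ is a stationary point of $F+G$.
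\end{corollary}

The smaller penalty also enters the rate. Note that $-\beta d_k\in\nabla F(v^k)+\partial G(u^{k+1})$, so $\beta\|d_k\|$ measures stationarity.

\begin{corollary}[Proof in Appendix \ref{app rate}]\label{cor rate}
In Theorem \ref{thm main}, let $L\ge4r$ and $\beta=2\sqrt{rL}$. Then, for an absolute constant $C$,
\[
\min_{1\le k\le N}\beta^2\|d_k\|^2\le\frac{C\sqrt{rL}}N\Big(\Phi(u^2)-\inf\Phi+L\|d_1\|^2\Big).
\]
\end{corollary}

\section{Poisson examples above the threshold}

We now show that the range in Corollary \ref{cor coco} cannot be extended past $t_\star$. This remains true for $K=\I$, and for denoisers that are exactly optimal in mean squared error.

\begin{theorem}[Proof in Appendix \ref{app example}]\label{thm example}
Let $\gamma\in(0,1)$, $t\in(t_\star(\gamma),1)$ and $\sigma>0$. There exist $n\in\{1,2\}$, a Poisson fidelity \eqref{model} with $K=\I$ and positive data $f$, and a denoiser $\D_\sigma$ with the following properties.

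\noindent$\bullet$ $\D_\sigma$ is $\gamma$-CoCo. It is the posterior mean, under Gaussian noise of level $\sigma$, of the uniform prior on two positive images.

\noindent$\bullet$ $F$ is coercive, $G$ is bounded below, and $\Lag$ is KL. The function $F+G$ has exactly one stationary point, which is its global minimizer and has a positive definite Hessian.

\noindent$\bullet$ For the standard initialization $(v^0,b^0)=(f,0)$, and for Lebesgue-almost every other one, the iterates of CoCo-ADMM are bounded, neither $(u^k)$ nor $(v^k)$ converges, and $d_k\not\to0$.
\end{theorem}

\begin{remark}
There are two mechanisms. If $2r>\beta$, a single pixel overshoots. This one-dimensional obstruction is already present in \cite{tp}, and we only realize it in the Poisson model. If $rL>\beta^2$, we use a dim pixel and a bright one. The Poisson fidelity is stiff in the first and nearly flat in the second, so the Jacobian of $\nabla\chi$ is nearly a mirror reflection. Composed with a tilted denoiser, it makes the iterates spiral away from the minimizer.
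\end{remark}

\begin{remark}
Every triple with $0<r<\beta$ and $L>0$ arises from \eqref{rL}: take $t=L/(L+\beta)$, and solve $1-t+t/\gamma=\beta/(\beta-r)$ for $\gamma\in(0,1)$. Hence the conclusion of Theorem \ref{thm main} fails, for some $F$ and $G$, whenever $r<\beta<\max\{2r,\sqrt{rL}\}$.
\end{remark}

\section{Conclusion and Limitation}

The averaging weight of CoCo-ADMM has the exact threshold $t_\star(\gamma)$. For $\gamma=0.25$, the value used in the restoration experiments of \cite{wei}, their bound $1/3$ cannot be increased. For $\gamma=0.5$, which includes conservative denoisers with a non-expansive residual, the correct bound is $1/\sqrt2$. As $\gamma\to1$, the threshold joins the convex theory continuously.

We do not treat $t=t_\star$, and we do not optimize $C_0$. The threshold is a worst case over problems, so a particular problem may allow a larger $t$. Finally, as in \cite{wei}, the convergence theory assumes exact proximal steps and an exactly CoCo denoiser, which training by penalties does not guarantee.

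\appendix
\section{Technical Appendices}

\subsection{Proof of Lemma \ref{lem key}}\label{app lemma}

For a $\mathcal C^1$ function $h$, denote the error of the trapezoidal rule by
\[
\delta_h(x,x')=h(x')-h(x)-\tfrac12\langle\nabla h(x)+\nabla h(x'),x'-x\rangle.
\]
We will use the following form of the standard interpolation inequality; see \cite{thg}.

\begin{lemma}\label{lem interp}
Let $h$ have curvature in $[m,M]$ with $m<M$. Put $\xi=x'-x$ and $\eta=\nabla h(x')-\nabla h(x)$. Then
\[
2(M-m)\,|\delta_h(x,x')|\le\langle\eta-m\xi,M\xi-\eta\rangle.
\]
\end{lemma}

\begin{proof}
Subtracting $\frac m2\|\cdot\|^2$ does not change $\delta_h$, so we may take $m=0$. A convex $M$-smooth function satisfies $h(x')-h(x)-\langle\nabla h(x),\xi\rangle\ge\frac1{2M}\|\eta\|^2$. This says that $2M\delta_h(x,x')\ge-\langle\eta,M\xi-\eta\rangle$. Exchanging $x$ and $x'$ gives the other sign.
\end{proof}

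Now we prove Lemma \ref{lem key}. Part 1 gives an identity for $E_j-E_i$. Part 2 bounds it by a quadratic form. Part 3 shows that the form is non-positive on sequences that obey the recursion at all times. Part 4 handles the two ends.

\begin{proof}
\textbf{Part 1:}

Freeze the orbit outside $[i,j]$. That is, for $k\in\mathbb Z$, let $\bar x_k=x_{\min\{\max\{k,i\},j\}}$, and define $\bar y_k,\bar z_k$ in the same way. Then $\bar y_k=\nabla\varphi(\bar x_k)$ and $\bar z_k=\nabla\chi(\bar y_k)$ for all $k$. The increments
\[
\xi_k=\bar x_{k+1}-\bar x_k,\qquad\eta_k=\bar y_{k+1}-\bar y_k,\qquad\theta_k=\bar z_{k+1}-\bar z_k
\]
vanish unless $i\le k<j$. Since $z_k=x_k+2d_k$, in that range we have
\begin{equation}\label{increments}
\xi_k=d_k,\qquad\theta_k=2d_{k+1}-d_k.
\end{equation}

Norms and inner products of sequences are taken in $\ell^2(\mathbb Z;V)$. Let $Z$ be the shift $(Z\xi)_k=\xi_{k+1}$. For $m\ge1$, set
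\[
\Sigma_m=\sum_{s=0}^{m-1}Z^s,\qquad\Omega_m=\frac12\sum_{s=1}^{m-1}(m-s)(Z^s-Z^{-s}),
\]
\[
\Delta_m^\varphi=\sum_k\delta_\varphi(\bar x_k,\bar x_{k+m}),\qquad
\Delta_m^\chi=\sum_k\delta_\chi(\bar y_k,\bar y_{k+m}).
\]
The operator $\Omega_m$ is skew-adjoint. Telescoping the function values and collecting the coefficient of each $\xi_l$, we get
\[
\Delta_m^\varphi=m\big(\varphi(x_j)-\varphi(x_i)\big)-\sum_l\Big\langle\xi_l,\frac12\sum_{k=l-m+1}^{l+m}\bar y_k\Big\rangle.
\]
Moreover, $\frac12\sum_{k=l-m+1}^{l+m}\bar y_k=\frac m2(\bar y_l+\bar y_{l+1})+(\Omega_m\eta)_l$. The same computation applies to $\chi$. Therefore,
\begin{equation}\label{lags}
\Delta_m^\varphi=m\Delta_1^\varphi+\langle\Omega_m\xi,\eta\rangle,\qquad
\Delta_m^\chi=m\Delta_1^\chi-\langle\Omega_m\theta,\eta\rangle.
\end{equation}

For $i\le k<j$, the definition \eqref{energy} gives
\[
E_{k+1}-E_k=\tfrac12\langle x_k+x_{k+1}-z_k-z_{k+1},\eta_k\rangle-\delta_\varphi(x_k,x_{k+1})-\delta_\chi(y_k,y_{k+1}).
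\]
By \eqref{increments}, the first term equals $-\langle d_k+d_{k+1},\eta_k\rangle=-\frac12\langle3\xi_k+\theta_k,\eta_k\rangle$. Hence
\[
E_j-E_i=-\tfrac12\langle3\xi+\theta,\eta\rangle-\Delta_1^\varphi-\Delta_1^\chi.
\]
Using \eqref{lags} with $m=2$ for $\varphi$ and $m=4$ for $\chi$, we obtain
\begin{equation}\label{identity}
140(E_j-E_i)=\langle\Gamma,\eta\rangle-60\Delta_1^\varphi-40\Delta_2^\varphi-180\Delta_1^\chi+10\Delta_4^\chi,
\end{equation}
where $\Gamma=-70(3\xi+\theta)+40\Omega_2\xi+10\Omega_4\theta$.

\medskip\noindent\textbf{Part 2:}

Let $\nu=B+1/B$ and $\mu=3\kappa/8$. Since $1<B\le3$, we have $0<\mu\le1$ and $\kappa/\nu\le4/5$. Thus $\mu/(2\nu)\le3/20$. Define
\[
S_m=\|\Sigma_m\xi\|^2-\|\Sigma_m\eta\|^2+\kappa\langle\Sigma_m\xi,\Sigma_m\eta\rangle,\qquad
S_m'=\|\Sigma_m\eta\|^2-\|\Sigma_m\theta\|^2.
\]
Apply Lemma \ref{lem interp} to $\varphi$ with the interval $[-1/B,B]$, and to $\chi$ with $[-1,1]$. Summing over all pairs of indices $(k,k+m)$ gives
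\begin{equation}\label{errors}
\mu|\Delta_m^\varphi|\le\tfrac3{20}S_m,\qquad\mu|\Delta_m^\chi|\le\tfrac14S_m'.
\end{equation}
By \eqref{constants}, $\varphi$ also has curvature in $[-1/B+\epsilon,B-\epsilon]$, and in particular $\epsilon<\nu/2$. For this interval, the non-negativity of the right-hand side in Lemma \ref{lem interp} gives
\begin{equation}\label{strict}
S_1\ge\epsilon(\nu-\epsilon)\|\xi\|^2\ge\epsilon\|\xi\|^2.
\end{equation}
By \eqref{identity} and \eqref{errors},
\[
140\mu(E_j-E_i)\le\mu\langle\Gamma,\eta\rangle+9S_1+6S_2+45S_1'+\tfrac52S_4'.
\]
Combining this with \eqref{strict} and $S_4'\ge0$, we arrive at
\begin{equation}\label{Q}
140\mu(E_j-E_i)+72\epsilon\|\xi\|^2\le Q(\xi,\eta,\theta):=\mu\langle\Gamma,\eta\rangle+81S_1+6S_2+45S_1'+\tfrac{15}4S_4'.
\end{equation}

\medskip\noindent\textbf{Part 3:}

Regard $Q$ as a quadratic form on finitely supported sequences. We claim that
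\begin{equation}\label{claim}
Q(\xi,\eta,\theta^\circ)\le0,\qquad\text{where }\theta^\circ=(2Z-\I)\xi.
\end{equation}
Take Fourier transforms, so that $Z$ becomes multiplication by $e^{\mathrm i\omega}$. Write
\[
c=\cos\omega,\qquad s=1+c\in[0,2],\qquad w=2e^{\mathrm i\omega}-1.
\]
Then $|w|^2=5-4c$, and the symbols of our operators satisfy
\[
|\Sigma_2|^2=2(1+c),\quad|\Sigma_4|^2=8c^2(1+c),\quad\Omega_2=\mathrm i\sin\omega,\quad\Omega_4=\mathrm i(2+4c+4c^2)\sin\omega.
\]
Put
\[
U=81+6|\Sigma_2|^2=93+12c,\qquad W=45+\tfrac{15}4|\Sigma_4|^2=45+30c^2+30c^3.
\]
By Parseval's identity and $\kappa=8\mu/3$, the value $Q(\xi,\eta,\theta^\circ)$ is the mean over $\omega$ of
\begin{equation}\label{symbol}
-(|w|^2W-U)\|\hat\xi\|^2-(U-W)\|\hat\eta\|^2+\mu\operatorname{Re}\langle Y\hat\xi,\hat\eta\rangle,
\end{equation}
where
\[
Y=\tfrac83U-70(3+w)+40\,\mathrm i\sin\omega+10\,\mathrm i\,w(2+4c+4c^2)\sin\omega.
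\]
Substituting $w=2c-1+2\mathrm i\sin\omega$, we find
\[
\operatorname{Re}Y=108(1-c)-40(1-c^2)(1+2c+2c^2),\qquad
\operatorname{Im}Y=(-120+40c^2+80c^3)\sin\omega.
\]
Each coefficient in \eqref{symbol} is divisible by $1-c$:
\[
\begin{array}{ll}
U-W=(1-c)P_1,&P_1=18+30s^2,\\[.5ex]
|w|^2W-U=(1-c)P_2,&P_2=162+120s-270s^2+120s^3,\\[.5ex]
\operatorname{Re}Y=(1-c)P_3,&P_3=108-40s+80s^2-80s^3,\\[.5ex]
\operatorname{Im}Y=-(1-c)P_4\sin\omega,\quad&P_4=80-40s+80s^2.
\end{array}
\]
Note that $\sin^2\omega=s(2-s)$. Expanding gives
\begin{align*}
4P_1P_2&=11664+8640s+23040s^3-32400s^4+14400s^5,\\
P_3^2+s(2-s)P_4^2&=11664+4160s-320s^2+11520s^3-14400s^4+6400s^5.
\end{align*}
The first line minus the second equals
\[
80s\big[56+4s+s^2(144-225s+100s^2)\big].
\]
This is non-negative for $s\ge0$, because $225^2<4\cdot144\cdot100$. Since $P_1>0$, it follows that $P_2\ge0$ and
\[
|Y|^2\le4(U-W)(|w|^2W-U).
\]
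As $\mu\le1$, the expression \eqref{symbol} is non-positive for every $\omega$. This proves \eqref{claim}.

\medskip\noindent\textbf{Part 4:}

By \eqref{increments}, the sequence $\theta-\theta^\circ$ equals $-2d_i$ at index $i-1$, equals $2d_j$ at index $j-1$, and vanishes elsewhere. The form $Q$ couples only indices at distance at most $3$, and its coefficients are bounded by absolute constants. Since $\nabla\chi$ is $1$-Lipschitz and $\nabla\varphi$ is $3$-Lipschitz, $\|\theta_k\|\le\|\eta_k\|\le3\|\xi_k\|$. Hence, for an absolute constant $C$,
\[
Q(\xi,\eta,\theta)\le Q(\xi,\eta,\theta)-Q(\xi,\eta,\theta^\circ)\le C\Big(\sum_{k=i}^{i+2}\|d_k\|^2+\sum_{k=j-4}^j\|d_k\|^2\Big).
\]
The identity $2d_{k+1}=d_k+z_{k+1}-z_k$ gives $\|d_{k+1}\|\le2\|d_k\|$. Thus the right-hand side is at most an absolute multiple of $\|d_i\|^2+\|d_{j-4}\|^2$. Finally, $140\mu=\frac{105}2\kappa$ and $72>\frac{105}2$. Dividing \eqref{Q} by $\frac{105}2$ proves \eqref{key}.
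\end{proof}

\subsection{Proof of Theorem \ref{thm main}}\label{app main}

We prove \eqref{sum} in Part 1, stationarity and boundedness in Part 2, and convergence in Part 3.

\begin{proof}
\textbf{Part 1:}

Suppose first that $(x_k)$ is bounded. Then $(E_k)$ and $(d_k)$ are bounded, so \eqref{key} gives $\sum\|d_k\|^2<\infty$. In particular $d_k\to0$, and \eqref{lower} gives $\liminf E_k\ge\frac2\beta\inf\Phi$. Taking $i=1$ and $j\to\infty$ in \eqref{key} proves \eqref{sum}.

For a general orbit, fix $N$ and a closed ball $\mathcal B$ containing $u^2,\dots,u^{N+1}$. Let $\tilde G$ equal $G$ on $\mathcal B$ and $+\infty$ elsewhere. Then $\tilde G$ is CCP, and $\inf(F+\tilde G)\ge\inf\Phi$. Run \eqref{drs} for the pair $(F,\tilde G)$ from $\tilde x_1=x_1$. We have $\Prox_{\tilde G/\beta}(y)=\Prox_{G/\beta}(y)$ whenever the latter lies in $\mathcal B$. So the new orbit has the same $d_1,\dots,d_N$ and, by \eqref{energy}, the same $E_1$. It satisfies
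\[
\tilde x_{k+1}=(\I-\Prox_{F/\beta})(\tilde x_k)+\tilde u^{k+1},\qquad\tilde u^{k+1}\in\mathcal B.
\]
The map $\I-\Prox_{F/\beta}$ is Lipschitz with constant $\max\{\frac L{\beta+L},\frac r{\beta-r}\}<1$. Hence the new orbit is bounded, and \eqref{sum} holds for it. The constants $\kappa,\epsilon,C_0$ do not depend on $\mathcal B$, so
\[
\epsilon\sum_{k=1}^N\|d_k\|^2\le\kappa\big(E_1-\tfrac2\beta\inf\Phi\big)+C_0\|d_1\|^2.
\]
Letting $N\to\infty$ proves \eqref{sum}.

\medskip\noindent\textbf{Part 2:}

We now know that $d_k\to0$. If $u^{k+1}\to u^*$ along a subsequence, then $v^k\to u^*$ along it. By \eqref{recover} and continuity, $u^*=\Prox_{G/\beta}(u^*-\nabla F(u^*)/\beta)$. Thus $u^*$ is stationary.

By \eqref{key} with $i=1$, the sequence $(E_k)$ is bounded above. By \eqref{lower}, so is $(\Phi(u^{k+1}))$. If $\Phi$ is coercive, then $(u^k)$ is bounded. Consequently $v^k=u^{k+1}-d_k$ and $b^k=\nabla F(v^k)/\beta$ are bounded.

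\medskip\noindent\textbf{Part 3:}

By \eqref{key}, $\limsup_jE_j\le E_i+C_0\|d_i\|^2/\kappa$ for every $i$. Since $d_i\to0$ and $(E_k)$ is bounded below, $E_k$ converges to some $E_*\in\R$. Set
\[
\mathbf w_k=(u^{k+1},v^k,b^k),\qquad\ell_k=\Lag(\mathbf w_k)-\tfrac\beta2E_*,\qquad R_k=\sum_{l\ge k}\|d_l\|^2.
\]
Letting $j\to\infty$ in \eqref{key}, we obtain constants $C_1,C_2>0$ such that
\begin{equation}\label{tail}
R_k\le C_1\ell_k+C_2\|d_k\|^2.
\end{equation}
The optimality conditions in \eqref{recover} give $(0,-\beta d_k,\beta d_k)\in\partial\Lag(\mathbf w_k)$.

The cluster set of $(\mathbf w_k)$ is compact and consists of stationary points of $\Lag$. Both $\mathbf w_k$ and $E_k$ are continuous functions of $x_k=v^k+b^k$. So by \eqref{energy}, $\Lag$ equals $\frac\beta2E_*$ on this set. By \cite[Lemma 6]{bst}, the KL inequality holds uniformly near a compact set on which a KL function is constant. That is, there is a continuous concave function $\psi$ on some interval $[0,\tau)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\tau)$, such that
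\begin{equation}\label{kl}
\sqrt2\,\beta\|d_k\|\,\psi'(\ell_k)\ge1\qquad\text{for all large $k$ with }\ell_k>0.
\end{equation}

If some $R_k$ is zero, the orbit is eventually constant. Otherwise, by \eqref{tail}, one of two cases holds for each large $k$. In both we use $\|d_k\|^2=R_k-R_{k+1}$.

\textbf{Case 1:} $C_2\|d_k\|^2\ge R_k/2$. Then
\[
\|d_k\|\le\sqrt{2C_2}\,\frac{R_k-R_{k+1}}{\sqrt{R_k}}\le2\sqrt{2C_2}\big(\sqrt{R_k}-\sqrt{R_{k+1}}\big).
\]

\textbf{Case 2:} $\ell_k\ge R_k/(2C_1)$. By \eqref{kl} and the concavity of $\psi$,
\[
\|d_k\|\le\sqrt2\,\beta\,\psi'\Big(\frac{R_k}{2C_1}\Big)(R_k-R_{k+1})
\le2\sqrt2\,\beta C_1\Big[\psi\Big(\frac{R_k}{2C_1}\Big)-\psi\Big(\frac{R_{k+1}}{2C_1}\Big)\Big].
\]

The two upper bounds are non-negative, and their sum telescopes. Hence $\sum\|d_k\|<\infty$. By \eqref{recover}, $\mathbf w_k$ is a Lipschitz function of $x_k$, so it converges with finite length. Part 2 identifies the limit.
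\end{proof}

\subsection{Proof of Corollary \ref{cor rate}}\label{app rate}

\begin{proof}
Let $q=\sqrt{r/L}\le1/2$, so that $\beta=2qL$, $a=\frac{1-2q}{1+2q}$ and $A=\frac{2+q}{2-q}$. Choose $B=\frac{1+q}{1-q}\le3$. Then
\[
\kappa=\frac{4q}{1-q^2}\le\frac{16q}3,\qquad
\epsilon=\min\Big\{\frac{2q}{(1+q)(1+2q)},\frac{2q}{(1-q)(2-q)}\Big\}\ge\frac{2q}3.
\]
Weak convexity gives $\frac\beta2E_1\le\Phi(u^2)+\frac{r+\beta}2\|d_1\|^2\le\Phi(u^2)+L\|d_1\|^2$. Therefore, by \eqref{sum},
\[
\sum_{k\ge1}\beta^2\|d_k\|^2\le16\beta\big(\Phi(u^2)-\inf\Phi+L\|d_1\|^2\big)+3C_0\beta L\|d_1\|^2.
\]
The smallest of the first $N$ terms is at most $1/N$ times this bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm example}}\label{app example}

We construct the problem in Part 1 and show that it has one stationary point in Part 2. We prove that the corresponding fixed point is repelling in Part 3, and treat the initializations in Part 4.

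\begin{proof}
It suffices to take $\sigma=\beta=1$. For general $\sigma$, multiply all images and $f$ by $\sigma$, and divide $\lambda$ by $\sigma$. This multiplies the iterates by $\sigma$. Let $r,L,a,A$ be given by \eqref{rL} and \eqref{aA}. Note that $r<1$. Since $t>t_\star$, we have $r>1/2$ or $rL>1$.

\medskip\noindent\textbf{Part 1:}

Let $\rho=\gamma^{-1/2}$. Let $m>\rho+1$ be a large integer, and set $\lambda=m^2$. We choose $f$ and a unit vector $e$ as follows.

\textbf{Case 1:} $r>1/2$. Take $n=1$, $f=m$ and $e=1$.

\textbf{Case 2:} $rL>1$. Take $n=2$, $f=(m,m^3)$, and a unit vector $e$ with
\begin{equation}\label{tilt}
e_2^2=\frac12+\frac{(L+1)(1-r)}{2(L+r)},\qquad\text{equivalently}\qquad L-(L+r)e_2^2=\frac{rL-1}2.
\end{equation}
The first formula gives $e_2^2>0$ and the second gives $e_2^2<1$, so such a vector exists.

Let $g\in V$ satisfy $\|g-f\|\le1$; it will be fixed in Part 4. The two images $g\pm\rho e$ are positive. The posterior mean of the uniform prior on them, under standard Gaussian noise, is
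\[
\D(x)=g+\rho\tanh\big(\rho\langle e,x-g\rangle\big)\,e.
\]
Its Jacobian is $\gamma^{-1}\operatorname{sech}^2(\rho\langle e,x-g\rangle)\,ee^\top$. Hence $\D$ is $\gamma$-CoCo.

The map $\D^t$ is an analytic diffeomorphism of $V$. If $v=\D^t(x)$, then $\nabla F(v)=x-v=L(v-\D(x))$ and $\nabla^2F(v)=(\nabla\D^t(x))^{-1}-\I$. Therefore $F$ is analytic, and
\begin{equation}\label{Fbounds}
\|\nabla F(v)-L(v-f)\|\le L(\rho+1),\qquad\nabla^2F(v)\succeq H:=L\I-(L+r)ee^\top.
\end{equation}
The first bound shows that $F$ is coercive. The fidelity $G$ is minimized at $f$. The function $\Lag$ is lower semicontinuous and analytic on its open domain, so it is KL by the \L ojasiewicz inequality.

\medskip\noindent\textbf{Part 2:}

By coercivity, $\Phi$ has a minimizer. Let $u$ be any stationary point. Since $\nabla G$ is monotone and $\nabla G(f)=0$, \eqref{Fbounds} gives
\[
0=\langle\nabla F(u)+\nabla G(u),u-f\rangle\ge L\|u-f\|^2-L(\rho+1)\|u-f\|.
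\]
Thus $u$ lies in the ball of radius $\rho+1$ around $f$. On this ball all coordinates are positive and $u_1\le2m$, so $\partial_1^2G=m^3/u_1^2\ge m/4$.

In Case 1, $\Phi''\ge m/4-r$ on the ball. In Case 2, $\nabla^2\Phi\succeq H+\operatorname{diag}(m/4,0)$ on the ball, and $H_{22}=(rL-1)/2>0$ by \eqref{tilt}. In both cases the Hessian is positive definite there for large $m$, uniformly in $g$. Hence the stationary point $u^*$ is unique. By \eqref{recover} and \eqref{drs}, the only fixed point of $T$ is $x^*=u^*+\nabla F(u^*)$.

\medskip\noindent\textbf{Part 3:}

The proximal operator of $G$ is
\[
\Prox_G(y)_l=\tfrac12\Big(y_l-\lambda+\sqrt{(y_l-\lambda)^2+4\lambda f_l}\Big).
\]
It is injective and analytic on $V$. Thus $T$ is jointly analytic in $(x,g)$.

First take $g=f$. Then $x^*=f$ and $\nabla\varphi(f)=f$. The Jacobian of $T$ at $f$ is
\[
J=\tfrac12\big(\I+\nabla^2\chi(f)\nabla^2\varphi(f)\big),\qquad\nabla^2\varphi(f)=-a\I+(a+A)ee^\top.
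\]

In Case 1, $G''(f)=m$, so $\nabla^2\chi(f)=-\frac{m-1}{m+1}$. As $m\to\infty$, $J\to(1-A)/2$. This limit is less than $-1$, because $A>3$.

In Case 2, $\nabla^2G(f)=\operatorname{diag}(m,1/m)$, so $\nabla^2\chi(f)=\frac{m-1}{m+1}\operatorname{diag}(-1,1)$. The matrix $\operatorname{diag}(-1,1)\nabla^2\varphi(f)$ has determinant $aA>1$. Since $a+A=\frac{2(L+r)}{(L+1)(1-r)}$, its trace is $(a+A)(2e_2^2-1)=2$ by \eqref{tilt}. Hence, as $m\to\infty$, the eigenvalues of $J$ tend to
\[
1\pm\tfrac{\mathrm i}2\sqrt{aA-1}.
\]

In both cases, fix $m$ so large that Part 2 applies and all eigenvalues of $J$ have modulus greater than $1$. By the implicit function theorem, the same holds for $\nabla T(x^*)$ when $g$ is near $f$. For such $g$, there is a norm in which $T$ multiplies the distance to $x^*$ by at least a fixed factor greater than $1$, near $x^*$. Therefore an orbit can converge only if it reaches $x^*$ in finitely many steps.

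Every orbit is bounded. Indeed, $\nabla\varphi-(1-2t)\I=2t\D$ is bounded and $\nabla\chi$ is non-expansive, so
\[
\|T(x)\|\le\tfrac{1+|1-2t|}2\|x\|+\text{const}.
\]

Consider an orbit that never reaches $x^*$, so that $(x_k)$ does not converge. If $d_k\to0$, every cluster point of $(x_k)$ is a fixed point, which forces $x_k\to x^*$. If $(v^k)$ converges, so does $x_k=v^k+\nabla F(v^k)$. If $(u^k)$ converges, then the bounded sequence $(y_k)$ converges, by the injectivity of $\Prox_G$. Then $(z_k)$ converges, and so does $(x_k)$, since $x_{k+1}=(x_k+z_k)/2$. Each case is a contradiction. It remains to show that the stated initializations never reach $x^*$.

\medskip\noindent\textbf{Part 4:}

The standard initialization gives $x_1=\Prox_G(f)=f$. Each $d_k$ is then an analytic function of $g$ that vanishes at $g=f$. Differentiating $d_1=\Prox_G(2\D^t(f)-f)-\D^t(f)$ and $d_{k+1}=T(x_{k+1})-T(x_k)$ at $g=f$, we get
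\[
\frac{\partial d_k}{\partial g}=t\,J^{k-1}\,\nabla^2\chi(f)\,\big(\I-\gamma^{-1}ee^\top\big).
\]
All three matrices are invertible, so $d_k$ is not identically zero, and its zero set is null. Fix $g$ near $f$ outside the countable union of these null sets. Then no $d_k$ vanishes, and the standard orbit never reaches $x^*$.

For this $g$, the function $\det\nabla T$ is analytic and non-zero at $x^*$. So $T$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $T$ are null. Hence $\mathcal N=\bigcup_{k\ge0}T^{-k}(\{x^*\})$ is null. Finally, $x_1=\Prox_G(v^0-b^0)+b^0$. For each fixed value of $v^0-b^0$, the set of $b^0$ with $x_1\in\mathcal N$ is a translate of $\mathcal N$. By Fubini's theorem, $x_1\notin\mathcal N$ for almost every $(v^0,b^0)$.
\end{proof}

\end{document}
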